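# How universal is dual-port grid-forming control? Static limits and stabilizing gains for loaded hybrid ac/dc systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Existing end-to-end guarantees for dual-port grid-forming (GFM) control linearize at zero power flow. We study loaded systems with arbitrary topology, nonlinear lossy ac and dc power flows, and arbitrary static dc source characteristics. The model has constant ac voltage magnitudes and no line dynamics or current limits. We prove that i) no fixed time-invariant local control of any order stabilizes all loaded systems, even with ample reserves and arbitrarily small losses. However, ii) dual-port GFM control can exponentially stabilize a steady state with normal line angles if and only if a static sensitivity matrix is an M-matrix, and then every sufficiently large common derivative time works. This equivalence assumes that the areas containing machines are stable under constant converter power, or that the network is symmetric and the machines are passive without hidden modes. For systems without machines, iii) the high-gain control rides through a large load step exactly when the static power balance is solvable within the voltage limits, provided that the ac network has sufficient angle margin and the steady states are nondegenerate. For symmetric systems without machines, iv) we find the exact gain threshold for stability with all dc capacitances.

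## I. Introduction

Power systems increasingly combine synchronous machines with renewables and dc transmission interfaced by voltage source converters (VSCs). Conventionally, each VSC is assigned a grid-following (GFL) or GFM role, and a suitable assignment depends on the topology and the reserves. Dual-port GFM control [1]–[3] avoids this choice by tying the ac frequency of every VSC to its dc voltage. Subotić and Groß [1] call its proportional-derivative form *universal* and prove small-signal stability for a broad class of hybrid ac/dc systems.

That theorem, its predecessor [2], and the frequency-domain generalization by Saba and Groß [4] linearize at zero power flow. They assume lossless ac lines and sources whose power does not increase with frequency or dc voltage. The networks and sources are then passive.

Under load this structure is lost. The loss of a dc line that carries fixed power falls as its voltage rises, which acts as negative damping. A photovoltaic (PV) plant at its maximum power point (MPP) acquires a negative sensitivity whenever the frequency drops, as happens in the simulations of [1]. Moreover, ac losses make the power flow Jacobian nonsymmetric. Hence, the available theorems do not say which loaded operating points the control can stabilize, or which contingencies it survives.

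Several works address related questions. The small-signal model in [5] includes dc power flows and line dynamics and is evaluated for specific configurations. Nonlinear results are available for other controls, such as the interlinking converter controls in [6] and hybrid angle control [7]. In [8], dual-port GFM control of a PV system is augmented with control barrier functions. Necessary and sufficient static criteria are known for purely ac systems [9], [10]. We are not aware of such a criterion for dual-port GFM control of loaded hybrid systems.

This work determines in what sense universality survives under load.

1. No fixed time-invariant local control is universal. In particular, the stability conditions of [1] do not extend to nonzero dc power flow (Thm. 1).
2. For dual-port GFM control, stabilizability is equivalent to a static condition, and a single sufficiently large gain suffices (Thms. 2 and 3). Sufficiency needs one of two conditions on the machines and needs neither if there are no machines. Where the static condition first fails, even stable centralized supplementary controls fail.
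3. At high gain, recovery from large disturbances is governed by a monotone system with one state per area (Thm. 4). Without machines, and under angle margin and nondegeneracy assumptions, this gives an exact ride-through criterion (Cor. 1).
4. For symmetric networks with passive machines, the required gain is given by an explicit matrix inequality, which is sharp if there are no machines (Sec. V).

We build on several known ideas. Strong diffusive coupling can stabilize unstable agents whose average is stable [11], [12], and a large penalty convexifies a constrained problem [13]. Lossy power networks have been related to first-order consensus dynamics in [14]. The link between Jacobian determinants and steady-state stability is classical [15]. Our setting differs in that the gain acts only on the converters and leaves the machines and dc lines unchanged. This produces three time scales, and one M-matrix governs the area balances on the two slower ones.

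*Notation:* Vector inequalities are componentwise, and $\mathrm j=\sqrt{-1}$. A *Z-matrix* $A$ has nonpositive off-diagonal entries. It has a real eigenvalue $\lambda_{\min}(A)$ that attains the smallest real part of its spectrum. We call it an *M-matrix* if $\lambda_{\min}(A)>0$. Equivalently, $Az>0$ for some $z>0$, or all principal minors are positive. Positive diagonal scalings, principal submatrices, and Schur complements of M-matrices are M-matrices. So are the proper principal submatrices of an irreducible Z-matrix with zero row sums [16, Ch. 6]. All functions in the model are smooth.

## II. Power system modeling

### A. Network model

The $n$ nodes consist of machines $\mathcal N_{\rm m}$ and VSCs $\mathcal N_{\rm c}\neq\emptyset$. A dc bus without a converter is treated as a VSC node without ac lines. The graph formed by the ac lines $\mathcal E_{\rm ac}$ and the dc lines $\mathcal E_{\rm dc}$ is connected.

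The $N$ connected components of the ac graph, including isolated nodes, are called *areas*. An area is a *legacy area* if it contains a machine and a *converter area* otherwise. The matrix $E\in\{0,1\}^{n\times N}$ has $E_{la}=1$ if node $l$ lies in area $a$.

With constant voltage magnitudes, the ac power injection is

$$P_l(\theta)=P_{d,l}+\sum_{(l,k)\in\mathcal E_{\rm ac}}b_{lk}\sin(\theta_l-\theta_k-\varphi_{lk}).\tag{1}$$

Here $b_{lk}=b_{kl}>0$, the loss angles satisfy $\varphi_{lk}=\varphi_{kl}\in[0,\pi/2)$, and $P_{d,l}$ collects loads and angle-independent losses. We call $\theta$ *cohesive* if $|\theta_l-\theta_k|<\pi/2-\varphi_{lk}$, modulo $2\pi$, on every ac line.

### B. Power conversion and power sources

A machine with frequency deviation $\omega_l$ is modeled by

$$\dot\theta_l=\omega_l,\qquad J_l\dot\omega_l=f_l(\omega_l)+p_l-P_l(\theta),\qquad T_l\dot p_l=-p_l+h_l(\omega_l),\tag{2}$$

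where $J_l,T_l>0$. Its damping is $d_l=-f_l'$ and its governor gain is $k_{g,l}=-h_l'$. This model covers generators, synchronous condensers, and wind turbines.

The dc voltage $v_l>0$ of a VSC node satisfies

$$C_lv_l\dot v_l=f_l(v_l)-v_l\sum_{(l,k)\in\mathcal E_{\rm dc}}g_{lk}(v_l-v_k)-P_l(\theta),\tag{3}$$

where $C_l>0$ and $g_{lk}=g_{kl}>0$. The source characteristic $f_l$ need not be monotone, so PV may operate on either side of its MPP. Unlike [1], we do not model a lag in the dc sources.

### C. Dual-port GFM control

Each VSC applies

$$\dot\theta_l=u_l+\tau_l\dot u_l,\qquad u_l=\kappa_l(v_l),\tag{4}$$

with $\kappa_l'>0$ and *derivative time* $\tau_l\ge0$. The control in [1] corresponds to $\kappa_l(v_l)=k_{\omega,l}(v_l-v_l^\star)$ and $\tau_l=k_{p,l}/k_{\omega,l}$. At a dc bus, $u_l$ is merely a coordinate.

Let $x=(\omega,u)\in\mathbb R^n$. We write (3) as

$$m_l(u_l)\dot u_l=R_l(x)-P_l(\theta),\qquad m_l=C_lv_l/\kappa_l'(v_l).$$

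For VSCs, $R_l$ depends only on $u$. For machines, we set $R_l=f_l+h_l$ and $m_l=J_l$.

### D. Steady states and static stability

A steady state with area frequencies $w\in\mathbb R^N$ satisfies

$$x=Ew,\qquad p_l=h_l(\omega_l),\qquad P(\theta)=R(Ew).$$

Stability always refers to angles relative to one reference node per area. At a cohesive steady state, define

$$L=\partial P/\partial\theta,\qquad Y=-\partial R/\partial x,\qquad M=\operatorname{diag}(m_l).$$

Both $L$ and $Y$ are Z-matrices. Each area block of $L$ is irreducible with zero row sums. It therefore has a simple zero eigenvalue with a positive left eigenvector, and its other eigenvalues have positive real parts. We collect these left eigenvectors in $\Lambda\in\mathbb R^{n\times N}$, normalized by $\Lambda^{\mathsf T}E=I$.

The *area sensitivity matrix* is the Z-matrix

$$S=\Lambda^{\mathsf T}YE.\tag{5}$$

We call the steady state **statically stable** if $S$ is an M-matrix. This means that some simultaneous increase of all area frequencies reduces the loss-weighted net generation of every area. The matrix $S$ does not depend on inertias, capacitances, time constants, or derivative gains. For a single lossless area, $nS$ is the total droop.

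## III. No local control is universal under load

By a *local control* we mean a time-invariant VSC control whose linearization at a given dc voltage $v$ and power $P$ is

$$\alpha(s)\,\omega_\delta=\beta(s)\,v_\delta-\gamma(s)\,P_\delta.\tag{6}$$

Here $\alpha,\beta,\gamma$ are arbitrary real polynomials, and $\omega_\delta,v_\delta,P_\delta$ are the deviations of the VSC frequency, dc voltage, and ac power. Feedback of the dc power can be eliminated using (3). The polynomials may depend on the converter and on $(v,P)$, but not on the rest of the system. This class contains reduced-order models of droop control, virtual synchronous machines, GFL controls, and the dual-port controls of [1], [2].

A *test system* consists of

- one machine with $d=0$, inertia $J$, turbine time constant $T$, and governor gain $k_g\ge0$,
- one VSC that feeds the machine bus with power $P>0$ through a lossless ac line, and
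- one dc source with slope $f'=-k_s\le0$, connected to the VSC through a resistance $r>0$.

The values $v$ and $P$, the capacitances, and the synchronizing coefficient $b>0$ of the ac line are fixed.

**Theorem 1 (No universal local control).** *For every control (6) and all $K,\bar r>0$, there is a test system with $k_g+k_s\ge K$ and $r\le\bar r$ whose linearization has a mode with $\operatorname{Re}s\ge0$.*

*Moreover, consider the control (4) with any gains, any $r>0$, any $k_g>0$, and $k_s=0$. Then there exist $J,T>0$ for which a mode has $\operatorname{Re}s>0$.*

All proofs are given in the Appendix. With dc current $i=P/v$, the mechanism for (4) is that the dc line presents the damping $-\nu$ to the machine, where

$$\nu=\frac{2ri^2}{\kappa'(v)\,(v+2ri)}.\tag{7}$$

A slow governor cannot overcome this damping, however large its gain. The second statement includes systems that satisfy every condition of [1, Thm. 1]. It does not contradict that theorem, because $\nu=0$ at zero power flow.

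## IV. End-to-end stability analysis

Theorem 1 fixes the control before the system is chosen. We now allow the derivative gains to depend on the system.

### A. Necessity of static stability

To compare (4) with more powerful architectures, we also consider the *extended controls*

$$\dot\theta_l=u_l+\tau_l\dot u_l+\tfrac{\rm d}{{\rm d}t}q_l(\zeta),\qquad\dot\zeta=\psi(\zeta,\xi).\tag{8}$$

Here $\xi$ is the entire system state in relative angles, and $\partial\psi/\partial\zeta$ is Hurwitz at the steady state. Thus, any stable supplementary controller, including a centralized one, may shift the VSC angles. The steady-state droop characteristic is unchanged.

**Theorem 2 (Static limit).** *Consider a cohesive steady state.*

i) *If it is not statically stable, then it is not exponentially stable under (4) for any gains $\tau_l\ge0$. If $\lambda_{\min}(S)<0$, the linearization has a positive real eigenvalue.*

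ii) *If $\det S\le0$, then it is not exponentially stable under any extended control (8).*

### B. Conditions on the machines

The *constant-power model* of a legacy area consists of (2), with the VSC angles determined by prescribed injections $P_l(\theta)=\bar P_l$. It is well defined near any cohesive solution, because the VSC block of $L$ in such an area is an M-matrix.

**Condition 1 (Stable legacy areas).** *In each legacy area, the steady state is exponentially stable for the constant-power model.*

This condition is checked area by area and involves neither the dc networks nor the VSC gains. It is void without machines. For an area with one machine, it holds if $d_l\ge0$ and $d_l+k_{g,l}>0$.

The next condition also admits areas whose machines provide no droop, such as synchronous condensers or wind turbines at their MPP.

**Condition 2 (Symmetric network and passive machines).** *The matrices $L$ and $Y$ are symmetric, and $d_l,k_{g,l}\ge0$ for all machines. No eigenvector of $M^{-1}L$ is supported only on machines with $d_l=k_{g,l}=0$.*

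The last requirement excludes hidden undamped modes that no VSC can observe. It holds if every undamped machine is the only undamped machine adjacent to some VSC or damped machine, as ensured by [1, Cond. 5].

The matrix $L$ is symmetric for lossless ac lines. The matrix $Y$ is symmetric if $v_l\kappa_l'(v_l)$ is constant on each dc network. This is the consistent droop of [1, Cond. 1] in per unit of the operating voltage, and it holds at every steady state for $\kappa_l=k_\omega\ln(v_l/v_l^\star)$. Neither condition requires passive dc sources or dc networks.

### C. Small-signal stability

We can now state the main result.

**Theorem 3 (Universality up to one gain).** *Consider a cohesive steady state that satisfies Cond. 1 or Cond. 2. The following are equivalent.*

i) *The steady state is statically stable.*

ii) *It is exponentially stable under (4) for some gains $\tau_l\ge0$.*

iii) *There is $\tau_0$ such that it is exponentially stable whenever all VSCs use the same $\tau\ge\tau_0$.*

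Under Cond. 1, the topology, the line losses, the droop gains, and the signs of the dc source sensitivities are restricted only through $S$ and Cond. 1 itself. A single value of $\tau$ stabilizes any finite list of topologies and statically stable operating points that satisfy the hypotheses.

Now increase the loading along a continuous path of cohesive steady states, starting from a statically stable one. At the first loss of static stability, $\lambda_{\min}(S)=0$ and hence $\det S=0$. By Thm. 2, no extended control exponentially stabilizes this point. By Thm. 3, the local control (4) can stabilize every earlier point that satisfies Cond. 1 or Cond. 2. In this sense, (4) attains the largest operating range that its droop characteristic permits.

### D. Large-signal stability

For given area frequencies $w$, define the angles $\theta(w)$ and the *area surplus* $\sigma(w)\in\mathbb R^N$ by the static equations

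$$P_l(\theta)=\begin{cases}R_l(Ew)-m_l(w_a)\,\sigma_a,& l\text{ in a converter area }a,\\ R_l(Ew),& l\text{ a VSC in a legacy area }a,\\ (f_l+h_l)(w_a+\sigma_a),& l\text{ a machine in a legacy area }a.\end{cases}\tag{9}$$

This is a power flow problem with one distributed slack per area, and the zeros of $\sigma$ are steady states. In a legacy area, (9) describes an equilibrium of the constant-power model with frequency $w_a+\sigma_a$.

A solution of (9) is *regular* if $\theta$ is cohesive and these equilibria are exponentially stable. A box $\mathcal W=[\underline w,\overline w]$ is *regular* if (9) has a regular solution that depends continuously on $w\in\mathcal W$. We fix this branch of solutions. The subscripts ${\rm C}$ and ${\rm L}$ select the converter and legacy areas.

Let the model describe the system after a contingency. Consider an initial state with angles $\theta^0$ and with $u_l=(Ew^0)_l$ at all VSCs, where $w^0\in\mathcal W$. An example is the steady state before the contingency. Let $\operatorname{osc}_a$ denote the maximum minus the minimum of a vector over area $a$.

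**Condition 3 (First swing).**

i) *There is $\hat\theta$ that equals $\theta(w^0)$ in converter areas, equals $\theta^0$ at the machines, and satisfies $P_l(\hat\theta)=R_l(Ew^0)$ at the VSCs of legacy areas. On every line of every area $a$,*
$$|\hat\theta_l-\hat\theta_k|+\operatorname{osc}_a(\theta^0-\hat\theta)<\pi/2-\varphi_{lk}.$$

ii) *Let $w(t)$ solve $\dot w_{\rm C}=\sigma_{\rm C}(w)$, $\dot w_{\rm L}=0$, $w(0)=w^0$. Start each constant-power model from $\hat\theta$ and the initial machine states, and drive it by $\bar P_l=R_l(Ew(t))$. Then it stays cohesive and converges to the regular solution at $\lim_{t\to\infty}w(t)$.*

Part i) is a static angle margin. Part ii) is a conventional transient stability requirement for machines with prescribed converter injections, and it is void without machines. Neither part involves $\tau$.

**Theorem 4 (Large-signal stability).** *Let $\mathcal W$ be regular with $\sigma(\underline w)\ge0\ge\sigma(\overline w)$. Suppose that $\sigma$ has exactly one zero in $\mathcal W$ and that this steady state is statically stable. If both kinds of area occur, suppose also that $-\partial\sigma_{\rm C}/\partial w_{\rm C}$ is an M-matrix on $\mathcal W$.*

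*If Cond. 3 holds, then for every $\delta>0$ and all sufficiently large common $\tau$, the solution of (1)–(4) converges to the steady state. Moreover, $\underline w_a-\delta\le u_l(t)\le\overline w_a+\delta$ for all $t\ge0$ and every VSC $l$ in every area $a$.*

Without machines, this result becomes a dichotomy in which static stability need not be assumed.

**Corollary 1 (Exact ride-through criterion).** *Consider a system without machines at a steady state $(\theta^0,w^0)$. Let the loads $P_d$ increase by a nonzero vector $\Delta P\ge0$. Suppose that, after the step, $\mathcal W=[w^{\min},w^0]$ is regular, Cond. 3 i) holds, and $\det S\ne0$ at every zero of $\sigma$ in $\mathcal W$. Then, for all sufficiently large common $\tau$:*

i) *If $\sigma$ has a zero in $\mathcal W$, the system converges to the largest one, and the bounds of Thm. 4 hold.*

ii) *Otherwise, some dc voltage falls below its limit $\kappa_l^{-1}(w_a^{\min})$ in finite time.*

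Thus, the load step may push any number of PV plants below their MPP voltage, as long as the static balance remains solvable.

## V. Interpretation of stability conditions and control tuning

### A. Explicit gains

Let $Y_{\rm c}$ and $M_{\rm c}$ be the VSC blocks of $Y$ and $M$. Under Cond. 2, let $\mu\ge0$ be the smallest number such that $Y_{\rm c}+\mu M_{\rm c}\succeq0$. It bounds the growth rate of the dc voltages under constant ac power.

**Proposition 1 (Stabilizing gains).** *Consider a cohesive steady state that satisfies Cond. 2, and a common $\tau>0$. The steady state is exponentially stable if, for some $\rho\in[0,\tau]$,*

$$Y+\rho L\succ\Xi.\tag{10}$$

*Here $\Xi$ is diagonal, vanishes at the VSCs, and has the machine entries*

$$\Xi_{ll}=\frac{\rho\mu}{\tau}J_l+\frac{\mu T_l^2}{\tau+\mu T_l^2}\,k_{g,l}.$$

*If the steady state is statically stable, then (10) is feasible for all sufficiently large $\tau$.*

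**Corollary 2 (Sharp threshold).** *Consider a cohesive, statically stable steady state of a system without machines, with $L$ and $Y$ symmetric. Define*

$$\tau_c=\inf\{\rho\ge0: Y+\rho L\succ0\}<\infty.$$

i) *For $\tau>\tau_c$, the steady state is exponentially stable for all capacitances.*

ii) *For $0\le\tau<\tau_c$, it is unstable for all sufficiently small capacitances.*

iii) *Suppose that there is one area and no dc line, so that $Y$ is diagonal. Let $D_+$ and $-D_-$ be the sums of its positive and negative entries. Let $X$ be the largest effective reactance, i.e., the smallest number with $(\xi_l-\xi_k)^2\le X\,\xi^{\mathsf T}L\xi$ for all $\xi,l,k$. Then*
$$\tau_c\le X\frac{D_+D_-}{D_+-D_-}.$$

The condition [1, Cond. 2] bounds the derivative gain from above. With a common derivative time and under load, the essential bound in this model is a lower bound.

**Example 1.** Let batteries provide $D_+=20$ p.u., and let PV below its MPP voltage contribute $D_-=1$ p.u. With $X=0.5$ p.u. and a base frequency of $100\pi$ rad/s, Cor. 2 gives $\tau_c<1.7$ ms for any topology.

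**Example 2.** A test system with $k_s=0$ and $k_g>0$ satisfies Cond. 1. It is statically stable exactly when $k_g>\nu$, with $\nu$ from (7). In that case, each $\tau$ fails for some machine by Thm. 1, while each machine is stabilized by all large $\tau$ by Thm. 3. Hence, $\tau_0$ cannot be independent of the system.

### B. A region of attraction at finite gain

Consider a system without machines, with lossless ac lines and a common $\tau>0$. Fix a cohesive steady state, marked by the superscript ss. Let $\tilde u=u-u^{\rm ss}$ and $\phi=\theta-\tau\tilde u$. We treat the line differences $\theta_{lk}$ and $\phi_{lk}$ as real numbers, with $|\theta^{\rm ss}_{lk}|<\bar\theta_{lk}<\pi/2$ for chosen bounds $\bar\theta_{lk}$. Let $\bar L$ be the Laplacian with weights $b_{lk}\cos\bar\theta_{lk}$, and define

$$V=\sum_l\int_{u_l^{\rm ss}}^{u_l}m_l(z)(z-u_l^{\rm ss})\,{\rm d}z+\sum_{(l,k)\in\mathcal E_{\rm ac}}b_{lk}\int_{\theta_{lk}^{\rm ss}}^{\phi_{lk}}(\sin z-\sin\theta^{\rm ss}_{lk})\,{\rm d}z.$$

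**Proposition 2 (Region of attraction).** *In this setting, let $\mathcal B$ be a compact neighborhood of $u^{\rm ss}$ on which*

$$\tilde u^{\mathsf T}\big(R(u)-R(u^{\rm ss})\big)<\tau\,\tilde u^{\mathsf T}\bar L\tilde u\quad\text{for }\tilde u\ne0.\tag{11}$$

*Let $\mathcal D$ be the set of states with $u\in\mathcal B$ and $|\theta_{lk}|,|\phi_{lk}|\le\bar\theta_{lk}$. Every solution that starts in $\mathcal D$ with $V<\min_{\partial\mathcal D}V$ converges to the steady state.*

If the symmetric part of $Y+\tau L$ is positive definite, then (11) holds for sufficiently tight $\mathcal B$ and $\bar\theta_{lk}$. The certificate is therefore available down to the threshold of Cor. 2.

## VI. Conclusion and outlook

No fixed local control of the form (6) is universal once dc lines carry power. Under either of two conditions on the machines, dual-port GFM control comes within one scalar of universality: it can stabilize exactly the cohesive steady states that are statically stable. Under the assumptions of Sec. IV-D, the same static model governs its recovery from large disturbances.

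The results have limitations. The gain in Thm. 4, and in Thm. 3 under Cond. 1, is not explicit. Line dynamics, inner control loops, and noise limit the admissible gain in practice, and a large $\tau$ delays the frequency support that VSCs give to legacy areas. Areas whose machines are unstable on their own, lagged dc sources, and current limits are not covered. An important next question is when the lower bounds found here are compatible with the upper bounds imposed by the fast dynamics.

## Appendix

### A. Impossibility and necessity

*Proof of Thm. 1:* The source voltage is $v_s=v+ri$. Let $C_s$ and $C$ be the source and VSC capacitances, and let $q(s)=C_sv_ss+k_s+i$. Linearizing (3) at the two dc nodes gives

$$q(s)(v_\delta+ri_\delta)=-v_si_\delta,\qquad Cvs\,v_\delta=iv_\delta+vi_\delta-P_\delta.$$

Hence $P_\delta=-Y_{\rm dc}(s)v_\delta$, where

$$Y_{\rm dc}(s)=Cvs-i+\frac{vq(s)}{v_s+rq(s)},\qquad y_0:=Y_{\rm dc}(0)=\frac{k_s(v-ri)-2ri^2}{v+2ri+rk_s}.$$

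With machine frequency $\omega_{\rm m}$, the ac side satisfies

$$sP_\delta=b(\omega_\delta-\omega_{\rm m}),\qquad\Big(Js+\frac{k_g}{1+Ts}\Big)\omega_{\rm m}=P_\delta.$$

Write $\alpha_0,\beta_0,\gamma_0$ for the values of the polynomials at $s=0$.

*Case $\alpha_0\beta_0\le0$.* A nonzero constant solution exists if the equations $\alpha_0\omega_\delta=\beta_0v_\delta-\gamma_0P_\delta$ and $P_\delta=k_g\omega_\delta=-y_0v_\delta$ are singular, i.e., if

$$\alpha_0y_0+\beta_0k_g+\gamma_0k_gy_0=0.\tag{12}$$

Fix $r\le\bar r$ with $ri<v$, and let $k_0=2ri^2/(v-ri)$. Move $(k_g,k_s)$ along the segment from $(K,k_0)$ to $(0,K+k_0)$. The left side of (12) starts at $\beta_0K$ and ends at $\alpha_0y_0$ with $y_0>0$. It therefore vanishes somewhere on the segment.

*Case $\alpha_0\beta_0>0$.* Take $k_s=0$ and $k_g=K$. Elimination gives $P_\delta=-Y_{\rm ac}(s)\omega_{\rm m}$, where

$$Y_{\rm ac}=\frac{\alpha Y_{\rm dc}}{\beta+\gamma Y_{\rm dc}+s\alpha Y_{\rm dc}/b}.$$

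We have $y_0<0$, and $y_0\to0$ as $r\to0$. Thus, for small $r$, $Y_{\rm ac}$ is analytic at zero and $\nu:=-Y_{\rm ac}(0)>0$. For (4), $\alpha=1$, $\beta=\kappa'(v)(1+\tau s)$, and $\gamma=0$, so this holds for every $r>0$ and gives (7).

Set $J=\nu T/2$ and $s=z/T$. Every zero of

$$\frac{\nu z}{2}+\frac{K}{1+z}+Y_{\rm ac}(z/T)$$

gives a mode. As $T\to\infty$, this function converges locally uniformly on $\operatorname{Re}z>0$ to

$$\frac{\nu}{2(1+z)}\big(z^2-z+2(K/\nu-1)\big).$$

The roots of the quadratic sum to one, so one of them has real part at least $1/2$. By Hurwitz's theorem, a mode with $\operatorname{Re}s>0$ exists for all large $T$. ∎

Next, let $\mathcal T=\operatorname{diag}(\tau_l)$, with zeros at the machines. Let $Y(s)$ equal $Y$ with the machine entries replaced by $d_l+k_{g,l}/(1+T_ls)$, and define

$$Q(s)=sM+Y(s)+L(\mathcal T+s^{-1}I).$$

**Lemma 1.** *Let $A$ be the Jacobian of (1)–(4) in relative angles at a cohesive steady state.*

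i) *A number $s\ne0$ with $\operatorname{Re}s\ge0$ is an eigenvalue of $A$ if and only if $\det Q(s)=0$.*

ii) *$\lambda_{\min}(Q(s))\to\lambda_{\min}(S)$ as $s\downarrow0$.*

iii) *$\det(-A)$ is a positive multiple of $\det S$.*

*Proof:* The linearized variable $\theta-\mathcal Tx$ has derivative $x$. Eliminating this variable and $p$, and accounting for the $N$ angle rotations, gives

$$s^N\det(sI-A)=\frac{\det(sQ(s))}{\det M}\prod_{l\in\mathcal N_{\rm m}}(s+T_l^{-1}).\tag{13}$$

This proves i). Moreover, $sQ(s)=L+s(Y+L\mathcal T)+O(s^2)$. The zero eigenvalue of $L$ is semisimple with spectral projection $E\Lambda^{\mathsf T}$, and $\Lambda^{\mathsf T}(Y+L\mathcal T)E=S$.

By first-order perturbation theory [17, Ch. II], $N$ eigenvalues of $sQ(s)$ equal $s\lambda+o(s)$, where $\lambda$ ranges over the eigenvalues of $S$. The others converge to the nonzero eigenvalues of $L$, which have positive real parts and a positive product. This proves ii) and, with (13), iii). ∎

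*Proof of Thm. 2:* For real $s>0$, $Q(s)$ is a Z-matrix. Its eigenvalue $\lambda_{\min}(Q(s))$ is continuous in $s$ and positive for large $s$. If $\lambda_{\min}(S)<0$, Lemma 1 ii) shows that it vanishes at some $s>0$, which is then an eigenvalue of $A$. If $\lambda_{\min}(S)=0$, then $A$ is singular by Lemma 1 iii). This proves i).

For ii), consider the Jacobian $A_{\rm e}$ under (8). Subtracting multiples of the $\zeta$-rows from the angle rows removes the terms $\dot q_l$ and leaves a block triangular matrix. Hence

$$\det(-A_{\rm e})=\det(-A)\det(-\partial\psi/\partial\zeta)\le0,$$

and $A_{\rm e}$ is not Hurwitz. ∎

### B. Explicit gains

*Proof of Prop. 1:* For $t\ge0$, replace $Y_{\rm c}$ by $Y_{\rm c}+tM_{\rm c}$ and $d_l$ by $d_l+tJ_l$ in the linearization. Both (10) and $Y_{\rm c}+\mu M_{\rm c}\succeq0$ persist with the same $\mu$. We show that no eigenvalue lies on the imaginary axis for any $t\ge0$, and that the system is stable for $t>\mu$. Stability at $t=0$ then follows by continuity.

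Symmetry gives $S=(E^{\mathsf T}E)^{-1}E^{\mathsf T}YE$. By (10), $E^{\mathsf T}YE\succ0$, so zero is not an eigenvalue by Lemma 1 iii).

Let $s\neq0$, $\operatorname{Re}s\ge0$, and $Q(s)x=0$ with $x\ne0$. Put $\xi=(I+s\mathcal T)x\neq0$ and

$$\hat c=\xi_{\rm c}^*M_{\rm c}\xi_{\rm c},\quad\hat y=\xi_{\rm c}^*Y_{\rm c}\xi_{\rm c},\quad\hat J=\sum_{l\in\mathcal N_{\rm m}}J_l|\xi_l|^2,\quad\hat\ell=\xi^*L\xi\ge0.$$

Then $\xi^*Q(s)x=0$ reads

$$\frac{s\hat c+\hat y}{1+\tau s}+s\hat J+\sum_{l\in\mathcal N_{\rm m}}\Big(d_l+\frac{k_{g,l}}{1+T_ls}\Big)|\xi_l|^2+\frac{\hat\ell}{s}=0.\tag{14}$$

For $t>\mu$, every term has nonnegative real part and at least one has positive real part. Thus (14) is impossible, and the system is stable.

For general $t\geq0$, let $s=\mathrm j\Omega\ne0$ and

$$\hat d=\sum_{l\in\mathcal N_{\rm m}}\Big(d_l+\frac{k_{g,l}}{1+T_l^2\Omega^2}\Big)|\xi_l|^2\ge0.$$

The real part of (14) gives

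$$\hat y+\hat d=-\tau\Omega^2(\hat c+\tau\hat d).\tag{15}$$

Consequently, the first term in (14) has imaginary part $\Omega(\hat c+\tau\hat d)$. The imaginary parts of the governor terms are nonpositive multiples of $\Omega$. Therefore $\hat\ell\le\Omega^2(\hat c+\tau\hat d+\hat J)$. Since $\rho\le\tau$, we obtain

$$\hat y+\hat d+\rho\hat\ell\le\rho\,\Omega^2\hat J.\tag{16}$$

If $\hat c>0$, then (15) and $\hat y\ge-\mu\hat c$ imply $\Omega^2\le\mu/\tau$. Using this bound in $\hat d$ and in (16) gives $\xi^*(Y+\rho L)\xi\le\xi^*\Xi\xi$, which contradicts (10).

If $\hat c=0$, then $\hat y=0$, and $\hat d=0$ by (15). For $t>0$ this forces $\xi=0$. For $t=0$, $\xi$ is supported on undamped machines and satisfies $L\xi=\Omega^2M\xi$, which contradicts Cond. 2. This proves stability.

Finally, static stability means that $Y$ is positive definite on $\ker L=\operatorname{im}E$. By Finsler's lemma, $Y+\rho L\succ0$ for some $\rho\ge0$. For this fixed $\rho$, $\Xi\to0$ as $\tau\to\infty$. ∎

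*Proof of Cor. 2:* Finsler's lemma gives $\tau_c<\infty$, and i) is Prop. 1 with $\rho=\tau$. Because $Y$ is positive definite on $\ker L$, the relation $Y+\rho L\succeq0$ implies $Y+\rho'L\succ0$ for all $\rho'>\rho$, and hence $\tau_c\le\rho$.

It follows that $Y+\tau L$ has a negative eigenvalue if $\tau<\tau_c$. So does $Q(s_0)=s_0M+Y+\tau L+L/s_0$, if we first choose $s_0$ large and then $M$ small. Since $Q(s)\succ0$ for large $s$, it is singular at some $s>s_0$. This proves ii).

For iii), static stability means $D_+>D_-$, and we may assume $D_->0$. Let $\rho=XD_+D_-/(D_+-D_-)$. For all nodes $l,k$,

$$D_+\xi_l^2-D_-\xi_k^2+\rho\,\xi^{\mathsf T}L\xi\ \ge\ D_+\xi_l^2-D_-\xi_k^2+\frac\rho X(\xi_l-\xi_k)^2=\frac{(D_+\xi_l-D_-\xi_k)^2}{D_+-D_-}.$$

Averaging over the pairs with $Y_{ll}>0>Y_{kk}$, with weights $Y_{ll}|Y_{kk}|/(D_+D_-)$, gives $Y+\rho L\succeq0$. ∎

*Proof of Prop. 2:* Since $\dot\phi_{lk}=\tilde u_l-\tilde u_k$ and $\theta_{lk}-\phi_{lk}=\tau(\tilde u_l-\tilde u_k)$, on $\mathcal D$ we have

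$$\begin{aligned}\dot V&=\tilde u^{\mathsf T}(R(u)-R(u^{\rm ss}))-\sum_{(l,k)\in\mathcal E_{\rm ac}}b_{lk}(\tilde u_l-\tilde u_k)(\sin\theta_{lk}-\sin\phi_{lk})\\&\le\tilde u^{\mathsf T}(R(u)-R(u^{\rm ss}))-\tau\,\tilde u^{\mathsf T}\bar L\tilde u\le0.\end{aligned}$$

Thus the solution cannot reach the boundary of the compact set $\mathcal D$. On an invariant set with $\dot V=0$, we have $\tilde u\equiv0$ and hence $P(\theta)=P(\theta^{\rm ss})$. Multiplying by $\theta-\theta^{\rm ss}$ and using strict monotonicity of the sine gives $\theta_{lk}=\theta_{lk}^{\rm ss}$. LaSalle's invariance principle completes the proof. ∎

### C. Area dynamics and time-scale separation

**Lemma 2.** *Near a regular solution of (9), $\sigma$ and the relative angles are smooth functions of $w$, and $\partial\sigma_a/\partial w_{a'}\ge0$ for $a\ne a'$. Where $\sigma=0$, we have $\partial\sigma/\partial w=-\Delta^{-1}S$ with a positive diagonal matrix $\Delta$.*

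*Proof:* Evaluate $L$, $\Lambda$, and the sensitivities at the given solution. Define

$$\Delta_a=\sum_l\Lambda_{la}m_l\ \text{ in converter areas},\qquad\Delta_a=\sum_{l\in\mathcal N_{\rm m}}\Lambda_{la}(d_l+k_{g,l})\ \text{ in legacy areas}.$$

The first quantity is positive. For the second, note that the linearized constant-power model is a machine-only system in which $L$ is replaced by its Schur complement onto the machines. This is an irreducible Z-matrix with zero row sums and left null vector $(\Lambda_{la})_{l\in\mathcal N_{\rm m}}$. The proof of Lemma 1 iii) applies to this system, so its exponential stability gives $\Delta_a>0$.

In area $a$, the derivative of (9) with respect to the relative angles is injective, and its range is the orthogonal complement of the left null vector. The derivative with respect to $\sigma_a$ has inner product $\Delta_a\ne0$ with that vector. Hence, the implicit function theorem applies.

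Differentiating (9) and multiplying by the left null vector yields

$$\Delta_a\,\partial\sigma_a/\partial w_{a'}=-(\Lambda^{\mathsf T}YE)_{aa'}\ge0\qquad(a'\ne a).$$

If $\sigma=0$, the equality also holds for $a'=a$. ∎

The next lemma is a three-time-scale version of standard singular perturbation arguments [18, Ch. 11]. Consider a smooth system

$$\varepsilon\dot\eta=F(\eta,y,z,\varepsilon),\qquad\dot y=G(\eta,y,z,\varepsilon),\qquad\dot z=\varepsilon H(\eta,y,z,\varepsilon),\tag{17}$$

where $F,G,H$ vanish at a point $\xi^{\rm ss}$ for all $\varepsilon$. At $\varepsilon=0$, define

- the *fast system* $\eta'=F$, with $y$ and $z$ frozen,
- the *intermediate system* $0=F$, $\dot y=G$, with $z$ frozen, and
- the *slow system* $0=F=G$, $z'=H$.

Their Jacobians are denoted by $A_1$, $A_2$, and $A_3$. Any of the blocks may be empty.

**Lemma 3.**

i) *If $A_1,A_2,A_3$ are Hurwitz at $\xi^{\rm ss}$, then $\xi^{\rm ss}$ is exponentially stable for all small $\varepsilon>0$.*

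ii) *Suppose in addition that a path from $\xi^0$ to $\xi^{\rm ss}$ consists of convergent trajectories of the fast, intermediate, and slow systems, each starting at the limit of the previous one. Let $A_1$ be Hurwitz on the closures of the last two, and let $A_2$ be Hurwitz on the closure of the last. Then, for small $\varepsilon$, the solution from $\xi^0+O(\varepsilon)$ stays within any prescribed distance of the path and converges to $\xi^{\rm ss}$.*

*Proof:* The positive constants $c,C$ below are independent of $\varepsilon$ and may change from line to line. Work near a point where $F=G=0$ and $A_1,A_2$ are Hurwitz. Let $\bar\eta(y,z,\varepsilon)$ solve $F=0$, and let $\bar y(z,\varepsilon)$ then solve $G=0$. With $e_1=\eta-\bar\eta$ and $e_2=y-\bar y$,

$$F=A_1(z)e_1+O\big((|e_1|+|e_2|+\varepsilon)|e_1|\big),\qquad G=A_2(z)e_2+O\big(|e_1|+(|e_2|+\varepsilon)|e_2|\big).$$

Moreover, $\dot e_1=F/\varepsilon+O(|G|+\varepsilon|H|)$ and $\dot e_2=G+O(\varepsilon|H|)$. Let $\Pi_k$ solve $A_k^{\mathsf T}\Pi_k+\Pi_kA_k=-I$, and put $W=e_1^{\mathsf T}\Pi_1(z)e_1+e_2^{\mathsf T}\Pi_2(z)e_2$. For small $W$ and $\varepsilon$,

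$$\begin{aligned}\dot W&\le-\tfrac c\varepsilon|e_1|^2-c|e_2|^2+C|e_1|(|e_1|+|e_2|)+C\varepsilon\sqrt W|H|\\&\le-cW+C\varepsilon\sqrt W|H|.\end{aligned}\tag{18}$$

Near $\xi^{\rm ss}$, let $\tilde z=z-z^{\rm ss}$. Then $H=A_3\tilde z+O(\sqrt W+(|\tilde z|+\varepsilon)|\tilde z|)$. The function $U=W+\tilde z^{\mathsf T}\Pi_3\tilde z$ therefore satisfies

$$\dot U\le-cW-c\varepsilon|\tilde z|^2+C\varepsilon\sqrt W(\sqrt W+|\tilde z|)\le-c\varepsilon U$$

on a neighborhood that does not depend on $\varepsilon$. Since $U$ is uniformly comparable to the squared distance from $\xi^{\rm ss}$, this proves i).

For ii), we use Tikhonov's theorem [18, Thm. 11.1]. If $A_1$ is Hurwitz along the intermediate trajectory and the initial fast trajectory converges to its starting point, the solution follows these two trajectories on any fixed time interval, with an error that vanishes as $\varepsilon\to0$. Thus, at a sufficiently large fixed time $t_1$ and for small $\varepsilon$, the solution is as close as desired to the start of the slow trajectory, and $z(t_1)=z^0+O(\varepsilon)$.

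While the solution is near the slow trajectory, (18) gives

$$\sqrt{W(t)}\le\sqrt{W(t_1)}\,e^{-c(t-t_1)}+C\varepsilon.$$

In the time $\varepsilon t$, the variable $z$ obeys the slow system up to an error $O(\sqrt W+\varepsilon)$. The integral of this error over a bounded interval is $O(\varepsilon)$. By Grönwall's inequality, the solution tracks the slow trajectory until it enters an arbitrarily small fixed neighborhood of $\xi^{\rm ss}$, where the bound on $\dot U$ applies. If the implicit functions are only defined locally, we apply these steps to finitely many consecutive pieces of the path. ∎

*Proof of Thm. 3:* The implication iii)⇒ii) is trivial, and ii)⇒i) is Thm. 2. Under Cond. 2, i)⇒iii) is Prop. 1. It remains to prove i)⇒iii) under Cond. 1.

Let $\varepsilon=1/\tau$. Choose a reference node $r$ in each area, taking a machine in legacy areas. For every VSC $l\ne r$, define $\eta_l=\theta_l-\theta_r$ and

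$$z_l=\begin{cases}u_l-\varepsilon(\eta_l-\eta_l^{\rm ss})&\text{in legacy areas},\\u_l-u_r-\varepsilon(\eta_l-\eta_l^{\rm ss})&\text{in converter areas}.\end{cases}$$

Let $y$ collect the machine states, with relative angles, and the variables $u_r$ of the converter areas. With $\dot u_l=(R_l-P_l)/m_l$, the control (4) gives

$$\varepsilon\dot\eta_l=\begin{cases}\dot u_l+\varepsilon(u_l-\omega_r)&\text{in legacy areas},\\\dot u_l-\dot u_r+\varepsilon(u_l-u_r)&\text{in converter areas},\end{cases}\qquad\dot z_l=\varepsilon(x_r-u_l).$$

This has the form (17). Let $\mathcal Z$ be the subspace on which $z_l=0$ in converter areas and $z_l$ takes a common value $w_a$ in each legacy area. In converter areas, set $w_a=u_r$. For $\varepsilon=0$ and $z\in\mathcal Z$, we then have $u_l=(Ew)_l$ at all VSCs.

*Fast system.* Up to rotation, it is

$$m_l\theta_l'=R_l-P_l(\theta),\qquad l\in\mathcal N_{\rm c},\tag{19}$$

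with $u$ and the machine angles frozen. In a legacy area, its Jacobian is minus a positive diagonal scaling of a proper principal submatrix of the area block of $L$. In a converter area, it is the area block of $-M^{-1}L$ modulo the rotation. Hence, $A_1$ is Hurwitz at every cohesive point.

*Intermediate system.* The equation $F=0$ states that $P_l=R_l$ at the VSCs of legacy areas, and that $(R_l-P_l)/m_l$ is constant on each converter area. For $z\in\mathcal Z$, the intermediate system is therefore the cascade of $\dot w_{\rm C}=\sigma_{\rm C}(w)$ and the constant-power models driven by $R(Ew)$. Thus $A_2$ is block triangular. At the steady state, its first block is Hurwitz by Lemma 2, because principal submatrices of $\Delta^{-1}S$ are M-matrices. The other blocks are Hurwitz by Cond. 1.

*Slow system.* Here $z_l'=-z_l$ in converter areas and $z_l'=\omega_r-z_l$ in legacy areas. Hence $\mathcal Z$ is invariant, and all eigenvalues transverse to it equal $-1$. On $\mathcal Z$, we have $\omega_r=w_a+\sigma_a$, so that

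$$w_{\rm L}'=\sigma_{\rm L}(w),\qquad0=\sigma_{\rm C}(w).\tag{20}$$

The Jacobian of (20) is minus a Schur complement of the M-matrix $\Delta^{-1}S$. Thus $A_3$ is Hurwitz, and Lemma 3 i) applies. ∎

We use two facts about cooperative systems, i.e., systems whose Jacobians have nonnegative off-diagonal entries [19, Ch. 3]. On a convex domain, their flows preserve the componentwise order. Moreover, a solution whose initial velocity is nonnegative (nonpositive) is nondecreasing (nonincreasing).

Suppose that such a vector field is nonnegative at the lower corner of a box and nonpositive at the upper corner. Then the box is invariant, and the solutions from the two corners converge to zeros and enclose all other solutions. If the zero is unique, it attracts the whole box. We call this the *box argument*.

*Proof of Thm. 4:* By Lemma 2, $\sigma$ extends to a cooperative vector field on a neighborhood of $\mathcal W$. The steady state satisfies Cond. 1, so the preceding proof verifies the hypotheses of Lemma 3 i). Initially, $z$ is within $O(\varepsilon)$ of the point of $\mathcal Z$ given by $w^0$. We now construct the path required by Lemma 3 ii).

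*Fast trajectory.* For the solution of (19) from $\theta^0$, let $\chi=\theta-\hat\theta$. In converter areas, also subtract $\sigma_a(w^0)$ times the fast time. The mean value theorem gives

$$m_l\chi_l'=-\sum_kc_{lk}(t)(\chi_l-\chi_k)\quad(l\in\mathcal N_{\rm c}),\qquad\chi_l=0\quad(l\in\mathcal N_{\rm m}).$$

By Cond. 3 i), the line weights $c_{lk}$ lie between positive constants as long as $\operatorname{osc}_a\chi$ is at most slightly larger than its initial value. In that range, the maximum of $\chi$ over each area cannot increase and the minimum cannot decrease. Hence, the bounds hold for all time.

Linear consensus dynamics on a fixed rooted graph with such weights converge to consensus [20]. In a legacy area, we merge the machines into one root and obtain $\chi\to0$. Thus, the relative angles converge to those of $\hat\theta$ in every area.

*Intermediate trajectory.* If there is no legacy area, the box argument shows that the solution of $\dot w=\sigma(w)$ converges to the steady state. The slow trajectory is then a single point.

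Otherwise, fix $w_{\rm L}\in[\underline w_{\rm L},\overline w_{\rm L}]$. Cooperativity gives

$$\sigma_{\rm C}(\underline w_{\rm C},w_{\rm L})\ge0\ge\sigma_{\rm C}(\overline w_{\rm C},w_{\rm L}).$$

A map on a box whose Jacobian has positive principal minors is injective [21]. Therefore, $\sigma_{\rm C}(\cdot,w_{\rm L})$ has a unique zero $\Psi(w_{\rm L})$ in its box, and this zero attracts the box. By Cond. 3 ii), the whole intermediate trajectory stays cohesive and converges to the regular solution at $(\Psi(w^0_{\rm L}),w^0_{\rm L})$.

*Slow trajectory.* The map $\Psi$ is continuous by uniqueness and compactness, and smooth by the implicit function theorem. It satisfies

$$\frac{\partial\Psi}{\partial w_{\rm L}}=\Big(-\frac{\partial\sigma_{\rm C}}{\partial w_{\rm C}}\Big)^{-1}\frac{\partial\sigma_{\rm C}}{\partial w_{\rm L}}\ge0,$$

because M-matrices have nonnegative inverses. Thus (20) is the cooperative system $w_{\rm L}'=\sigma_{\rm L}(\Psi(w_{\rm L}),w_{\rm L})$. Its vector field is at least $\sigma_{\rm L}(\underline w)\ge0$ at $\underline w_{\rm L}$ and at most $\sigma_{\rm L}(\overline w)\le0$ at $\overline w_{\rm L}$. Its zero is unique, so the box argument gives convergence to the steady state.

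The matrix $A_1$ is Hurwitz along the path by cohesiveness. The matrix $A_2$ is Hurwitz along the slow trajectory by regularity and the M-matrix assumptions. Lemma 3 ii) now gives convergence. It also gives the bounds on $u$, because $u_l=(Ew)_l$ with $w\in\mathcal W$ along the entire path. ∎

*Proof of Cor. 1:* Subtract the steady-state equations before the step from (9) at $w^0$. By Cond. 3 i) and the mean value theorem,

$$\sum_kc_{lk}(\chi_l-\chi_k)=-\Delta P_l-m_l\sigma_a(w^0),\qquad\chi=\hat\theta-\theta^0,$$

with positive line weights $c_{lk}$. Multiplying by the positive left null vector of this Laplacian in each area shows that $\sigma(w^0)\le0$ and $\sigma(w^0)\ne0$. Hence, the solution $w(t)$ of $\dot w=\sigma(w)$ from $w^0$ is nonincreasing and not constant.

Suppose that $\mathcal W$ contains a zero of $\sigma$. Then $w(t)$ stays above every such zero and converges to the largest one, $w^{\rm ss}$. Because the network is connected, $S$ is irreducible. Thus $\Delta^{-1}S$ has a left eigenvector $\ell>0$ for $\lambda=\lambda_{\min}(\Delta^{-1}S)$. Since $w(t)-w^{\rm ss}$ is nonnegative and nonzero,

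$$0\ge\ell^{\mathsf T}\dot w=(-\lambda+o(1))\,\ell^{\mathsf T}(w-w^{\rm ss})\qquad(t\to\infty).$$

Therefore $\lambda\ge0$, and $\det S\ne0$ gives $\lambda>0$. The steady state is statically stable, and Thm. 4 applies to the box $[w^{\rm ss},w^0]$.

If $\mathcal W$ contains no zero, the monotone solution $w(t)$ cannot remain in $\mathcal W$. At some finite time, a component lies strictly below its limit while $w(t)$ is still in the neighborhood on which the solution of (9) is regular. Use the coordinates from the proof of Thm. 3 with $\eta^{\rm ss}$ replaced by zero. The fast trajectory converges as in the proof of Thm. 4, so Tikhonov's theorem on this finite interval gives ii). ∎

## References

[1] I. Subotić and D. Groß, "Universal dual-port grid-forming control: bridging the gap between grid-forming and grid-following control," arXiv:2304.04939, 2023.

[2] I. Subotić and D. Groß, "Power-balancing dual-port grid-forming power converter control for renewable integration and hybrid AC/DC power systems," arXiv:2106.10396, 2021.

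[3] D. Groß, E. Sánchez-Sánchez, E. Prieto-Araujo, and O. Gomis-Bellmunt, "Dual-port grid-forming control of MMCs and its applications to grids of grids," arXiv:2106.11378, 2021.

[4] D. Saba and D. Groß, "Frequency domain stability conditions for hybrid AC/DC systems," arXiv:2509.20649, 2025.

[5] I. Subotić, D. Groß, A. Winkens, J. Jansen, F. Klein-Helmkamp, and A. Ulbig, "Dynamic modeling, analysis, and validation of dual-port grid-forming control for hybrid AC/DC systems," arXiv:2509.11318, 2025.

[6] J. D. Watson and I. Lestas, "Control of interlinking converters in hybrid AC/DC grids: network stability and scalability," *IEEE Trans. Power Syst.*, vol. 36, 2021.

[7] A. Tayyebi and F. Dörfler, "Hybrid angle control and almost global stability of non-synchronous hybrid AC/DC power grids," arXiv:2203.12256, 2022.

[8] A. Afshari and D. Groß, "Constrained grid-forming control for photovoltaic systems: a control barrier function approach," arXiv:2610.17606, 2026.

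[9] T. Nishino, Y. Onishi, and T. Ishizaki, "Small-signal stability condition of inverter-integrated power systems: closed-form expression by stationary power flow variables," arXiv:2503.20276, 2025.

[10] I. Bačić *et al.*, "A graph-theoretic view on the small-signal stability of inverter-based power grids," arXiv:2607.08260, 2026.

[11] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," arXiv:1804.00638, 2018.

[12] D. A. Burbano Lombana and M. di Bernardo, "Multiplex PI-control for consensus in networks of heterogeneous linear agents," arXiv:1506.00880, 2015.

[13] K. J. Arrow and R. M. Solow, "Gradient methods for constrained maxima, with weakened assumptions," in *Studies in Linear and Non-Linear Programming*. Stanford Univ. Press, 1958.

[14] F. Dörfler and F. Bullo, "Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators," *SIAM J. Control Optim.*, vol. 50, 2012.

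[15] P. W. Sauer and M. A. Pai, "Power system steady-state stability and the load-flow Jacobian," *IEEE Trans. Power Syst.*, vol. 5, 1990.

[16] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[17] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[18] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[19] H. L. Smith, *Monotone Dynamical Systems*. Amer. Math. Soc., 1995.

[20] L. Moreau, "Stability of continuous-time distributed consensus algorithms," in *Proc. IEEE Conf. Decision and Control*, 2004.

[21] D. Gale and H. Nikaidô, "The Jacobian matrix and global univalence of mappings," *Math. Ann.*, vol. 159, 1965.
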